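\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}

\title{Sharp cost exponents for learning analytic operators from aligned and unaligned Gaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Operator networks are compared in practice by their accuracy per unit of training cost, while their theory mostly counts parameters or whole input--output pairs. Here we determine, up to a factor $\eps^{o(1)}$, how many point values must be read to learn an operator to accuracy $\eps$. We consider operators from a Sobolev space to a H\"older space that are analytic uniformly on bounded sets. The inputs are independent draws of a known periodic Gaussian field with a power-law spectrum, and accuracy means $L^2$ error at most $\eps$ with probability $0.9$. The answer involves three explicit powers of $1/\eps$: a number $s$ of input functions, a number $m$ of sensors and a number $n$ of output locations. The cost is $s(m+n)$ for aligned data, $(s+n)m$ for unaligned data with one output value per input, and $sm+n$ when the locations can be chosen freely. The last cost is attained with a bounded number of output values per input. The lower bounds hold for all adaptive randomized algorithms. The upper bounds are attained by branch--trunk models with fixed polynomial features, trained by linear least squares. If $m\ge s^{0.7}$, which holds for all sufficiently smooth inputs, the number of exact arithmetic operations has the same exponent, so the total training cost is determined as well.
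\end{abstract}

\section{Introduction}

Operator learning approximates maps between function spaces from examples. Its main architectures include the branch--trunk networks of Chen and Chen \cite{chen}, their deep version DeepONet \cite{lu}, and Fourier neural operators \cite{fno}. All of them are universal, so the choice among them rests on the trade-off between cost and accuracy \cite{dehoop}.

Fabiani, Kevrekidis, Siettos and Yannacopoulos \cite{randonet} showed how much room there is in this trade-off. Their RandONets freeze the branch and trunk features and fit the remaining weights by least squares. On their benchmarks this reduces training time by several orders of magnitude. They also found that the cost depends strongly on the format of the data. For \emph{aligned} data, where all outputs are known on one grid, their solver takes $O(N^3)$ operations when all sizes are of order $N$. For \emph{unaligned} data, with one output location per input, it takes $O(N^6)$. They therefore recommend aligned data whenever possible. This raises two questions. What is the least cost at which any method can learn an operator? And how does that cost depend on the format?

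Most existing theory concerns other resources. Finitely smooth operators can require exponentially many parameters or samples \cite{parametric,data}. For holomorphic operators there are algebraic approximation rates \cite{hsz} and minimax results on the number of training pairs \cite{adm,hwz}; see \cite{tour} for a survey. These results count a whole pair of functions as one sample. Efficient polynomial solvers are analyzed in \cite{abdm}. The work closest to ours is that of Chen and Sanz-Alonso \cite{csa}. They construct a finite-resolution minimax estimator for linear operators from noisy data, and argue that its cost is unavoidable within dense least-squares methods. To our knowledge, no matching cost bound valid for all algorithms was known for nonlinear operators.

Here we answer both questions for operators $H^\tau(\T^d)\to C^t([0,1]^{d'})$ that are analytic uniformly on bounded sets. The inputs are independent draws of a known stationary Gaussian field whose $j$th Fourier coefficient has size $j^{-\alpha}$. We assume $\alpha>\frac12+\max(\tau,0)/d$, so that the inputs are continuous and lie in $H^\tau$. Put
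\begin{equation}\label{eq:scales}
r=\alpha-\frac\tau d-\frac12,\quad \beta=\alpha-\frac{\max(\tau,0)}d,\quad b=\frac t{d'},
\qquad s=\eps^{-1/r},\quad m=\eps^{-1/\beta},\quad n=\eps^{-1/b}.
\end{equation}
Up to a factor $\eps^{o(1)}$, the least number of point values needed for $L^2$ error $\eps$ with probability $0.9$ is as follows (Theorem~\ref{thm:main}).
\begin{center}
\begin{tabular}{lll}
\toprule
Format & Cost & Exponent of $1/\eps$\\
\midrule
aligned & $s(m+n)$ & $1/r+\max(1/\beta,1/b)$\\
unaligned, one output value per input & $(s+n)m$ & $\max(1/r,1/b)+1/\beta$\\
unaligned, locations chosen freely & $sm+n$ & $\max(1/r+1/\beta,\,1/b)$\\
\bottomrule
\end{tabular}
\end{center}
If $\beta\le10r/7$, the table also gives the total cost including exact arithmetic. This condition holds whenever $r\ge7/6$ or $\tau\le-d/2$.

Input and output resolution thus play different roles. The product $sm$ cannot be reduced by mixing coarse and fine input grids, or by placing sensors adaptively. The output resolution, in contrast, need only enter additively. In particular, well-chosen unaligned data are polynomially cheaper than aligned data when $b<\beta$. When $s=m=n=N$, all three formats cost $N^{2+o(1)}$.

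The lower bounds rest on a masking argument. We add to the unknown operator a known linear functional that is expensive to evaluate from sensors. It acts as noise on every input that has not been read at high resolution. This is related to learning from partially observed attributes \cite{cesa,hazan}, and the mask is analyzed with the fooling functions of average-case numerical analysis \cite{ritter}. The upper bounds combine three known ideas: sparse expansions of holomorphic maps \cite{cd,lizhang}, multilevel least squares \cite{multilevel}, and polynomial evaluation by matrix multiplication \cite{nz}. An earlier comparison of common and independent grids, for estimating a mean function, is due to Cai and Yuan \cite{caiyuan}. Our learners have the bilinear form of a RandONet, but their features are polynomial. We do not claim that independent random features attain these costs.

Section~\ref{sec:problem} defines the problem. Section~\ref{sec:prelim} collects preliminaries, and Sections~\ref{sec:lower}--\ref{sec:implementation} prove the lower bounds and construct the learners. The main theorem is in Section~\ref{sec:main}. Section~\ref{sec:cases} gives examples, and Section~\ref{sec:conclusions} concludes.

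\section{Description of the problem}\label{sec:problem}

Let $(\phi_k)_{k\in\mathbb Z^d}$ be the real trigonometric orthonormal basis of $L^2(\T^d)$, where $\phi_k$ and $\phi_{-k}$ are the cosine and sine of one frequency. Write $\langle k\rangle=1+|k|$ and $\|u\|_\tau^2=\sum_k\langle k\rangle^{2\tau}\langle u,\phi_k\rangle^2$. The inputs are copies of
\[
u=\sum_k\lambda_k\zeta_k\phi_k,\qquad \lambda_k=\lambda_{-k}\asymp\langle k\rangle^{-\alpha d},
\]
with independent standard normal $\zeta_k$. The covariance is known to the learner. We fix $\tau\in\R$ and $t>0$, use the notation \eqref{eq:scales}, and assume $\beta>1/2$. We also write $a=r+1/2$, so that $\beta=\min(a,\alpha)$ and $r>0$.

\begin{definition}[Analytic operators]
Fix functions $0<\rho(R)\le1$ and $A(R)\ge e^R$ of $R\ge1$. The class $\mathcal H$ consists of the operators $\F:H^\tau(\T^d)\to C^t([0,1]^{d'})$ with the following property. For every $R\ge1$, $\F$ extends holomorphically to the complex $\rho(R)$-neighborhood of the real ball of radius $R$, and $\|\F\|_{C^t}\le A(R)$ there.
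\end{definition}

The exponents will not depend on $\rho$ or $A$. Positive $\tau$ covers right-hand sides of PDEs, and negative $\tau$ covers smoothing operators.

A \emph{learner} has access to an infinite sequence of independent inputs $u_1,u_2,\dots$. A \emph{read} returns either a sensor value $u_i(x)$ or an output value $\F[u_i](y)$. The learner chooses $i$ and the point, adaptively and possibly at random. It cannot design the input functions. It returns a predictor $\widehat\F$, and it is \emph{$\eps$-accurate} if
\[
\Pp\big(\|\widehat\F[u]-\F[u]\|_{L^2}\le\eps\big)\ge0.9\qquad\text{for all }\F\in\mathcal H.
\]
The probability is over the training and a fresh input $u$. This is a percentile of the test error, as reported in \cite{randonet}.

\begin{definition}[Formats]
An \emph{aligned} learner fixes in advance a number of inputs and a set of locations, and reads the output of each of these inputs at each location. A \emph{one-point} learner reads at most one output value per input. A \emph{free} learner is unrestricted. We denote by $Q_{\rm al}(\eps)$, $Q_{\rm one}(\eps)$ and $Q_{\rm free}(\eps)$ the least worst-case number of reads of an $\eps$-accurate learner of each kind.
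\end{definition}

The lower bounds allow unlimited computation and any measurable predictor. They therefore bound the training time of every architecture and optimizer. In the upper bounds we also count operations. Exact real arithmetic, comparisons, uniform random numbers, and the functions $\sqrt{\cdot}$, $\exp$, $\cos$ and $\operatorname{erf}$ have unit cost.

Throughout, $\eps\to0$, and constants $c,C>0$ do not depend on $\eps$ or $\F$. We write $X\simeq Y$ if $X/Y=\eps^{o(1)}$.

\section{Methods}

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Least squares.}
Our predictors have the form $T(y)\,W\,B(U)$ of \cite{randonet}. Here $U$ holds the sensor values, the trunk features $T$ and branch features $B$ are fixed, and only $W$ is trained.

Let $\Psi_1,\dots,\Psi_N$ be orthonormal in $L^2(\pi)$, for a probability measure $\pi$, with $\sum_k\Psi_k^2\le K$. Take $S$ independent, identically distributed pairs $(x_i,v_i)$ with $x_i\sim\pi$. Put $\Psi=(\Psi_k(x_i))_{i,k}$ and $G=\Psi^T\Psi/S$. The matrix Chernoff inequality \cite{tropp,cdl} gives
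\begin{equation}\label{eq:gram}
\Pp(\|G-I\|>1/2)\le2Ne^{-S/(10K)}.
\end{equation}
If $\|G-I\|\le1/2$, each step of the iteration $z\leftarrow z+\Psi^T(v-\Psi z)/S$ halves the distance to the least-squares coefficients. Least squares is an orthogonal projection in the empirical root-mean-square norm $\|\cdot\|_S$. Hence $\lceil\log_2(1/\eps)\rceil$ steps from $z=0$ give a function $\hat p$ such that
\begin{equation}\label{eq:ls}
\|\hat p-p\|_{L^2(\pi)}\le\sqrt2\,\big(\|v-p\|_S+\eps\|v\|_S\big)
\qquad\text{for all }p\in\operatorname{span}(\Psi_k).
\end{equation}

\paragraph{Standard facts.}
\begin{itemize}
\item[(F1)] Let $e$ be a centered Gaussian vector in a Hilbert space, with covariance of operator norm at most $\varsigma^2$. If $f$ is $L$-Lipschitz on a closed convex set $E$ with $\Pp(e\in E)\ge1/2$, then $\Var(f(e)\mid e\in E)\le2\varsigma^2L^2$. This is the Gaussian Poincar\'e inequality \cite{bogachev}, applied to $f$ composed with the projection onto $E$.
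\item[(F2)] A nonzero polynomial $h$ of degree $k$ in Gaussian variables satisfies $\|h\|_p\le p^{k/2}\|h\|_2$ for $p\ge2$ \cite{bogachev}, and $\Pp(|h|\le x\|h\|_2)\le Ckx^{1/k}$ \cite{carbery}.
\item[(F3)] If $\theta$ is uniform on a finite set $\Theta$ and can be recovered from $Z$ with probability at least $3/4$, then $I(\theta;Z)\ge\frac34\log|\Theta|-\log2$. Also, $I(\theta;Z)$ is at most the average Kullback--Leibler divergence of the law of $Z$ given $\theta$ from any fixed reference law \cite{cover}.
\item[(F4)] Two $N\times N$ matrices can be multiplied in $O(N^{2.4})$ operations \cite{cw}.
\end{itemize}

\subsection{Lower bounds for all learners}\label{sec:lower}

For $n_0\ge1$, let $P$ be the orthogonal projection onto the span of $n_0$ functions $\phi_k$ with the smallest nonzero $|k|$. We first construct a functional that few sensors cannot resolve, even when $Pu$ is known.

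\begin{prop}[The mask]\label{prop:mask}
There is a linear functional $\M$ of norm at most $1/4$ on $H^\tau$ such that, for every $n_0\ge1$ and every set $X$ of $j\ge0$ points,
\[
\Var\big(\M u\mid Pu,\ u|_X\big)\ge c\,\big(n_0(j+1)\big)^{-2\beta}\log^{-C}\big(2n_0(j+1)\big).
\]
\end{prop}

\begin{proof}
For a small constant $c_1$, set
\[
\M u=c_1\int u\quad\text{if }\tau\le0,\qquad
\M u=c_1\sum_{i\ge1}\frac{2^{i\tau}}i\int u(x)\cos(2\pi2^ix_1)\,dx\quad\text{if }\tau>0.
\]
This functional is bounded on $H^\tau$ and on $H^{\tau_+}$, where $\tau_+=\max(\tau,0)$. Let $i\ge1$ be the least integer with $n_0(j+1)2^{-id}\le c_0i^{-2}$, where $c_0$ is a small constant, and put $h=2^{-i}$. Let $g_0=1$ if $\tau\le0$, and $g_0=\cos(2\pi2^ix_1)$ otherwise. The frequencies in the range of $P$ are smaller than $2^i$. So $Pg_0=0$ and $\M g_0\ge ch^{-\tau_+}/i$.

We now modify $g_0$ so that it vanishes on $X$. Mollify at scale $h$ the indicator of the complement of the $2h$-neighborhood of $X$. This gives a function $0\le\chi\le1$ that vanishes on $X$ and satisfies $|\partial^\gamma\chi|\le C_\gamma h^{-|\gamma|}$. The support of $1-\chi$ has volume $V\le Cjh^d$.

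The kernel of $P$ is bounded by $2n_0$. Thus $f\mapsto P((1-\chi)f)$ has norm at most $2n_0V\le1/2$ on $L^\infty$. A Neumann series gives $q$ in the range of $P$ with
\[
q-P((1-\chi)q)=P((1-\chi)g_0),\qquad\|q\|_\infty\le4n_0V.
\]
Then $g=\chi(g_0+q)$ satisfies $Pg=0$ and $g|_X=0$.

We have $g-g_0=\chi q-(1-\chi)g_0$. The product rule and Bernstein's inequality for $q$ give
\[
\|g-g_0\|_{x}\le C_xh^{-x}\sqrt{n_0V}\le C_x'h^{-x}\sqrt{c_0}/i
\]
for integers $x\ge0$. By interpolation this holds for all real $x\ge0$. For small $c_0$ it follows that $\M g\ge ch^{-\tau_+}/i$ and $\|g\|_{\alpha d}\le Ch^{-\alpha d}$.

The conditional mean of $\M u$ is a linear function $\mathcal Nu$ of $Pu$ and $u|_X$, so $\mathcal Ng=0$. By Cauchy--Schwarz in the basis $(\phi_k)$,
\[
|\M g|^2=|(\M-\mathcal N)g|^2\le C\|g\|_{\alpha d}^2\Var(\M u-\mathcal Nu).
\]
The conditional variance is therefore at least $ch^{2\beta d}/i^2$. Finally, $h^{-d}\le Cn_0(j+1)\log^2(2n_0(j+1))$ by the choice of $i$.
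\end{proof}

The next proposition shows that a signal of size $\Delta$ hidden behind the mask costs about $\Delta^{-1/\beta}$ reads per unit of information.

\begin{prop}[Information per read]\label{prop:info}
Let $\theta$ be uniform on a finite set, and let
\begin{equation}\label{eq:family}
\F_\theta[u](y)=\M u+h_\theta(Pu,y).
\end{equation}
Consider a deterministic one-point learner that makes at most $Q$ reads, all from the first $Q$ pairs, of which at most $S$ are output values. Suppose that $H=\max_{i\le Q}\sup_y|h_\theta(Pu_i,y)|$ satisfies $\E H^2\le\Delta^2\le1$, and that $n_0$ and $Q$ are bounded by a fixed power of $1/\eps$. Then the transcript $Z$ of all reads satisfies
\[
I(\theta;Z)\le\log^C(1/\eps)\,\min\big\{n_0^{2\beta}Q\Delta^{1/\beta},\ S\big\}.
\]
\end{prop}

\begin{proof}
Reveal $Pu_1,\dots,Pu_Q$ at the start. They are independent of $\theta$. Define the \emph{precision} $p$ of input $i$ as the reciprocal of the variance of $\M u_i$ given $Pu_i$ and the sensors read so far, treating their positions as fixed. By Proposition~\ref{prop:mask}, after $j\le Q$ sensors,
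\[
p\le\Pi\,(j+1)^{2\beta}\le p_{\max},\qquad\text{where }\Pi=n_0^{2\beta}\log^C(1/\eps),\quad p_{\max}=\Pi\,(Q+1)^{2\beta}.
\]
The output value of input $i$ is $v_i=\M u_i+h_i$, where $h_i=h_\theta(Pu_i,y_i)$.

Fix an integer $J\ge0$. We add at most one \emph{hint} per input to the transcript. Consider the first read after which input $i$ would have both its output value and at least $J$ sensors. Just before answering this read, we reveal $h_i$ rounded to the nearest multiple of $p_{\max}^{-1/2}$. Let $g_i$ be $0$ before the hint and equal to the hint afterwards.

Given $\theta$, each read observes a linear functional of one Gaussian input, chosen as a function of the past. The hints are also functions of the past. By induction, the conditional law of each input is given by the usual Gaussian conditioning on the functionals observed so far. This law involves $\theta$ only through $h_i$.

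Define a reference law for the transcript by using the same conditional formulas with $g_i$ in place of $h_i$. Under the reference law, a hint equals $z\,p_{\max}^{-1/2}$ with probability proportional to $(1+z^2)^{-1}$, for $z\in\mathbb Z$. This law does not depend on $\theta$. We compute the divergence by the chain rule.
\begin{itemize}
\item A sensor read before the output value contributes $0$.
\item The output value contributes $\frac12(h_i-g_i)^2p$.
\item Consider a sensor read after the output value. Given $Pu_i$ and the earlier sensors only, let the new value have variance $\varsigma^2$ and covariance $\gamma$ with $\M u_i$. If $\varsigma=0$, it contributes $0$. Otherwise the new precision is $p'=(1/p-\gamma^2/\varsigma^2)^{-1}$. Given also $v_i$, the two laws of the new value have variance $\varsigma^2-\gamma^2p$, and their means differ by $\gamma p\,(h_i-g_i)$. The contribution is
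\[
\frac{(h_i-g_i)^2}2\,\frac{\gamma^2p^2}{\varsigma^2-\gamma^2p}=\frac{(h_i-g_i)^2}2\,(p'-p).
\]
\item A hint contributes at most $C\log(2+Hp_{\max}^{1/2})$.
\end{itemize}

The contributions of the reads telescope. After its hint, an input contributes at most $1$, because $(h_i-g_i)^2\le1/p_{\max}$. Before its hint, it contributes at most $H^2\Pi(j_i+1)^{2\beta}$, where $j_i<J$ counts its sensors up to that time. Only inputs whose output has been read contribute, so $\sum_i(j_i+1)\le Q$.

For $J\ge1$ there are at most $Q/J$ hints. Since $2\beta>1$, fact (F3) and Jensen's inequality give
\[
I(\theta;Z)\le\Delta^2\,\Pi\,QJ^{2\beta-1}+C\,(Q/J)\log(1/\eps).
\]
The choice $J=\lceil\Delta^{-1/\beta}\rceil$ proves the first bound. For $J=0$, every output value is preceded by its hint and there are at most $S$ hints. This proves the second.
\end{proof}

\begin{prop}[Lower bounds]\label{prop:lower}
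Up to factors $\eps^{o(1)}$,
\[
Q_{\rm free}\ge sm+n,\qquad Q_{\rm one}\ge(s+n)m,\qquad Q_{\rm al}\ge s(m+n).
\]
If each output read carries independent $N(0,\sigma^2)$ noise with $\sigma\le1$, a free learner also needs $(s+n)\sigma^2/\eps^2$ reads, up to the same factors.
\end{prop}

\begin{proof}
Take an $\eps$-accurate learner with at most $Q$ reads. We may assume that $Q$ is bounded by a fixed power of $1/\eps$, since otherwise there is nothing to prove. After relabeling, the learner uses only the first $Q$ pairs.

Call a finite family $(\F_\theta)_{\theta\in\Theta}$ in $\mathcal H$ \emph{separated} if
\[
\Pp\big(\|\F_\theta[u]-\F_{\theta'}[u]\|_{L^2}\le2\eps\big)\le0.1\qquad\text{for }\theta\ne\theta'.
\]
Draw $\theta$ uniformly, and fix the learner's random seed so that its average success probability is at least $0.9$. By Markov's inequality, with probability at least $3/4$ the predictor is within $\eps$ of $\F_\theta$ on a set of inputs of measure at least $0.6$. This cannot hold for two members of a separated family. So (F3) gives
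\begin{equation}\label{eq:fano}
I(\theta;Z)\ge\tfrac34\log|\Theta|-\log2.
\end{equation}

We will also use a packing bound. Every set containing at least half of $\{\pm1\}^N$ has a subset of size at least $e^{N/8}/2$ with pairwise Hamming distances at least $N/4$. This follows by greedy selection, since a ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points.

\emph{First family: dependence on the input.} Fix an integer $k\ge1$. Let $n_0=kM$ and $N=M^k$. Split the $n_0$ standard normal coordinates of $Pu$ into vectors $\zeta^{(1)},\dots,\zeta^{(k)}\in\R^M$. For $\theta\in\{\pm1\}^N$, put
\[
h_\theta(Pu)=c_kM^{-ka-1/2}\sum_{j_1,\dots,j_k}\theta_{j_1\dots j_k}\,\zeta^{(1)}_{j_1}\cdots\zeta^{(k)}_{j_k}.
\]
For at least half of all $\theta$, the $k$-linear form with coefficients $\theta$ is bounded by $C_k\sqrt M$ on unit vectors. This follows from Hoeffding's inequality and a union bound over $1/(2k)$-nets of the $k$ unit spheres. Let $\Theta$ be a packing of these sign arrays.

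We have $|\zeta^{(l)}|\le C(kM)^a\|u\|_\tau$. Hence $|h_\theta|\le c_kC_k'\|u\|_\tau^k$, also for complex $u$. For small $c_k$, the operators \eqref{eq:family} therefore lie in $\mathcal H$, because $A(R)\ge e^R$.

Each $h_\theta$ has $L^2$ norm $\delta=c_kN^{-r-1/(2k)}$, and distinct members are at $L^2$ distance at least $\delta$. By (F2), the family is separated once $\delta\ge C_k''\eps$. Take the largest $M$ for which this holds. Then $\delta\asymp\eps$ and $N\asymp\eps^{-1/(r+1/(2k))}$. By (F2) with $p=2+\log Q$, we may take $\Delta=\eps\log^C(1/\eps)$.

The outputs are constant in $y$, so a second output value of the same input is useless. Thus Proposition~\ref{prop:info} applies to every learner. With \eqref{eq:fano} it gives, up to logarithms,
\[
Q\ge N^{1-2\beta/k}\,\eps^{-1/\beta},\qquad S\ge N,
\]
where $S$ bounds the number of inputs whose outputs are read. Since $k$ is arbitrary,
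\begin{equation}\label{eq:first}
Q\ge sm\,\eps^{o(1)},\qquad S\ge s\,\eps^{o(1)}.
\end{equation}

\emph{Second family: dependence on the location.} Take $n_0=1$ and split $[0,1]^{d'}$ into $N$ equal cubes. Let $\varphi_j$ be a rescaled copy of a fixed smooth bump, supported in the $j$th cube. Put $h_\theta(y)=cN^{-b}\sum_j\theta_j\varphi_j(y)$, with $\theta$ in a packing of $\{\pm1\}^N$. For small $c$, the operators \eqref{eq:family} lie in $\mathcal H$. They are separated for a suitable $N\asymp n$, and then $H\le C\eps$. For a one-point learner, Proposition~\ref{prop:info} and \eqref{eq:fano} give $Q\ge nm\,\eps^{o(1)}$.

Now drop the mask from this family. Each new output location then reveals at most one sign, and sensors reveal nothing. So every learner must be allowed at least $cn$ distinct locations. An aligned learner reads all of its locations for all of its inputs, so by \eqref{eq:first} it makes at least $sn\,\eps^{o(1)}$ reads. Together with \eqref{eq:first}, these estimates prove the three bounds.

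\emph{Noise.} Use either family without the mask, and reveal the inputs entirely. Each noisy output value has divergence at most $H^2/(2\sigma^2)$ from $N(0,\sigma^2)$. So \eqref{eq:fano} gives $cN\le Q\Delta^2/\sigma^2$, which proves the last claim.
\end{proof}

\subsection{The branch features}\label{sec:branch}

Fix $0<\eta<\min(1,r/3)$. We write $X\lessapprox Y$ if $X\le C_\eta\eps^{-C'\eta}Y$ with $C'$ independent of $\eta$. Other constants may now depend on $\eta$.

\paragraph{Sensors.}
We use $g_*=\lceil1/(\eta\beta)\rceil$ regular grids on $\T^d$. The $g$th is the smallest grid that has at least $\eps^{-g\eta}$ points and whose side is a power of $3$. Consider one such grid, with $M=(2K+1)^d$ points.

The discrete Fourier coefficient of $u$ at a frequency $|k|_\infty\le K$ is the sum of its Fourier coefficients over $k+(2K+1)\mathbb Z^d$. Normalize the real and imaginary parts and order them by $|k|$. This gives standard normal variables $\xi_1,\dots,\xi_M$, computed from the sensors in $O(M\log M)$ operations. Different $\xi_j$ involve disjoint sets of the $\zeta_k$. So they are independent, and
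\[
u=\sum_{j\le M}\xi_j\psi_j+e,\qquad\psi_j=\E[\xi_ju].
\]
Here $e$ is Gaussian and independent of $\xi$. The $\psi_j$ are orthogonal in $H^\tau$, and $\|\psi_j\|_\tau\le Cj^{-a}$.

Since $e$ is the error of the best linear prediction, its covariance is dominated by that of the trigonometric interpolation error. The latter is the difference of two fields, each with uncorrelated Fourier coefficients. Measured in $H^\tau$, the first has variances at most $C\langle k\rangle^{-2ad}$ at the frequencies $|k|_\infty>K$. The second has variances at most $CM^{-2\alpha}\langle k\rangle^{2\tau}\le CM^{-2\beta}$ at the $M$ frequencies $|k|_\infty\le K$. Therefore
\begin{equation}\label{eq:residual}
\|\operatorname{Cov}(e)\|\le CM^{-2\beta},\qquad\E\|e\|_\tau^2\le CM^{1-2\beta}.
\end{equation}
Gaussian moments are comparable and $\beta>1/2$, so $\Pp(\|e\|_\tau>1)$ is smaller than any power of $\eps$.

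Let $\Omega=\prod_j[-Lj^\eta,Lj^\eta]$, with a constant $L\ge1$ so large that $\Pp(\xi\notin\Omega)\le0.05/g_*$. Call $u$ \emph{regular} for the grid if $\xi\in\Omega$ and $\|e\|_\tau\le1$. Regular inputs lie in a ball of $H^\tau$ of constant radius $R$. Let $\pi$ be the law of $\xi$ conditioned on $\Omega$. It is a product measure.

\paragraph{Polynomial spaces.}
Fix a large constant $i_0\ge1/\eta$. Call the variables with $j\le2^{i_0}$ the \emph{head}. For $i\ge i_0$, let $\xi_{(i)}$ be the \emph{block} of variables with $2^i<j\le\min(2^{i+1},M)$. A monomial has \emph{block degree} $\nu=(\nu_i)_{i\ge i_0}$ if its total degree in block $i$ is $\nu_i$. Put
\[
w(\nu)=\prod_i2^{i\nu_i},\qquad i(\nu)=\max\{i:\nu_i>0\},\qquad i(0)=0.
\]
There are at most $w(\nu)$ monomials of block degree $\nu$ in the block variables. Also,
\begin{equation}\label{eq:sum}
\sum_\nu w(\nu)^{-\eta}\le\prod_{i\ge i_0}(1-2^{-i\eta})^{-1}<\infty.
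\end{equation}
For $\eps\le\delta\le1$, define the downward closed set
\[
\Lambda_\delta=\{\nu:\ 2^{i(\nu)/2}w(\nu)^r\le1/\delta\}.
\]
Let $\mathcal P_\delta$ be spanned by the monomials with block degree in $\Lambda_\delta$ and degree at most $D=\lceil C_D\log(1/\eps)\rceil$ in each head variable, where $C_D$ is a large constant. By downward closure, $\mathcal P_\delta$ has a basis $(B_k)$ of products of univariate orthonormal polynomials for $\pi$. These are the branch features. By \eqref{eq:sum}, $|\Lambda_\delta|\lessapprox1$ and $\dim\mathcal P_\delta\lessapprox\delta^{-1/r}$.

\begin{prop}[Approximation of functionals]\label{prop:approx}
We have $\sum_kB_k^2\lessapprox\delta^{-1/r}$ on $\Omega$. Let $f$ be the composition of some $\F\in\mathcal H$ with a linear functional of norm at most $1$ on $C^t$. If $M\ge\delta^{-1/\beta}$, there is $p\in\mathcal P_\delta$ with
\[
\E\big[(f(u)-p(\xi))^2\mid u\text{ regular}\big]\lessapprox\delta^2.
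\]
\end{prop}

\begin{proof}
A polynomial of degree $k$ satisfies $\|p\|_\infty\le C(k+1)\|p\|_{L^2}$ on a fixed interval. So the orthonormal polynomials of a head variable are bounded by $C(D+1)$. For a variable $j$ in block $i$, apply the same inequality on $[-1,1]$ and then Chebyshev's growth bound. Its orthonormal polynomial of degree $k$ is bounded on $\Omega$ by $(CLj^\eta)^k\le2^{2\eta ik}$, once $i_0$ is large. A feature of block degree $\nu$ is thus bounded by $w(\nu)^{2\eta}\log^C(1/\eps)\lessapprox1$. This proves the first claim.

By Cauchy's estimate, $f$ is bounded and Lipschitz on the complex $\rho(R)/2$-neighborhood of the ball of radius $R$. Put
\[
F(\xi)=\E_e\Big[f\Big(\sum_j\xi_j\psi_j+e\Big)\,\Big|\,\|e\|_\tau\le1\Big].
\]
By (F1) and \eqref{eq:residual}, replacing $f(u)$ by $F(\xi)$ causes a mean squared error of at most $CM^{-2\beta}\le C\delta^2$. It remains to approximate $F$ in $L^2(\pi)$.

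The projection onto $\mathcal P_\delta$ is the product of a projection in the head variables and one in the block variables, so we may bound their errors separately. In the head variables, $F$ is bounded and holomorphic on a fixed complex neighborhood of a fixed box. Truncating its Chebyshev series gives error $Ce^{-cD}\le\eps$.

For the blocks, let $\E_i$ integrate out block $i$ under $\pi$. Let $F_i$ be $F$ with all blocks beyond $i$ integrated out. Then
\[
F=F_{i_0-1}+\sum_{i\ge i_0}(F_i-\E_iF_i),
\]
and the first term depends on the head only. On $\Omega$, block $l$ contributes a function of $H^\tau$ norm at most $C2^{-l(r-\eta)}$ to the input. Put $R_l=2^{l(r-2\eta)}$, and take $i_0$ so large that $C\sum_{l\ge i_0}2^{-l\eta}<\rho(R)/2$. For $\xi\in\Omega$, the function
\[
z\mapsto F_i\big(\xi_{\rm head},\,z_{i_0}\xi_{(i_0)},\dots,z_i\xi_{(i)}\big)
\]
is then holomorphic and bounded on the polydisc $|z_l|\le R_l$. Its Taylor coefficients $F_{i,\nu}(\xi)$ sum to $F_i(\xi)$. Each is a polynomial of block degree $\nu$ in the block variables.

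Terms with $\nu_i=0$ cancel in $F_i-\E_iF_i$, so only those with $i(\nu)=i$ remain. By Cauchy's integral formula, the Lipschitz constant of $F_{i,\nu}$ in $\xi_{(i)}$ is at most
\[
CR_i2^{-ia}\prod_lR_l^{-\nu_l}\le C2^{-i/2}w(\nu)^{-r+2\eta}.
\]
By (F1), the same bound holds for the $L^2(\pi)$ norm of $F_{i,\nu}-\E_iF_{i,\nu}$.

If $\nu\in\Lambda_\delta$, this difference involves only block degrees in $\Lambda_\delta$, and we keep it. Otherwise its norm is at most
\[
C\big(2^{i/2}w(\nu)^r\big)^{-1+3\eta/r}w(\nu)^{-\eta}\le C\delta^{1-3\eta/r}w(\nu)^{-\eta}.
\]
By \eqref{eq:sum}, the discarded terms have total norm $\lessapprox\delta$.
\end{proof}

The least-squares matrix for $\mathcal P_\eps$ has about $s^2$ entries. This exceeds $sm$ whenever $\tau>-d/2$, so we must apply the matrix without forming it. Put
\[
\kappa=\max(1/a,\ 0.7/r),\qquad\text{so that}\quad\eps^{-\kappa}\le m+s^{0.7}.
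\]

\begin{prop}[Fast branch products]\label{prop:fast}
Given $S$ points $\xi^1,\dots,\xi^S$, the matrix $(B_k(\xi^l))_{l,k}$ and its transpose can be applied to a vector in $\lessapprox(S+\delta^{-1/r})\,\delta^{-\kappa}$ operations.
\end{prop}

\begin{proof}
Only $O(\delta^{-1/a})$ variables occur in $\mathcal P_\delta$, with degrees $O(\log(1/\eps))$. Their orthonormal polynomials are computed from truncated Gaussian moments in $\lessapprox\delta^{-1/a}$ operations. A feature of block degree $\nu$ contains at most $(D+1)^{2^{i_0}}2^{|\nu|}$ monomials, and $2^{|\nu|}\le w(\nu)^{1/i_0}\lessapprox1$. So the change of basis to monomials, and its transpose, cost $\lessapprox\delta^{-1/r}$.

There are $\lessapprox1$ pairs of a head monomial and a block degree $\nu$, and we treat each separately. Write $w=w(\nu)$ and $i=i(\nu)$. Distribute the $|\nu|$ factors between two sides, always adding the next factor to the side of smaller weight. This gives $\nu=\nu'+\nu''$, with weights satisfying $w'w''=w$ and $1\le w'/w''\le2^i$.

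Every polynomial of block degree $\nu$ has the form $B'(\xi)^TWB''(\xi)$. Here $B'$ and $B''$ list the monomials of block degrees $\nu'$ and $\nu''$, and $W$ has size at most $w'\times w''$. To evaluate it at $S$ points, we form these monomials, multiply an $S\times w'$ matrix by $W$, and take $S$ inner products. Cutting the product into squares of side $w''$, fact (F4) bounds its cost by $C(S+w'')\,w'(w'')^{0.4}$. The transposed map multiplies a $w'\times S$ matrix by an $S\times w''$ matrix and has the same cost. Finally, $w''\le\delta^{-1/r}$ and
\[
w'(w'')^{0.4}=w^{0.7}\Big(\frac{w'}{w''}\Big)^{0.3}\le2^i\Big(\frac w{2^i}\Big)^{0.7}
\le\Big(2^{ia}\Big(\frac w{2^i}\Big)^r\Big)^\kappa=\big(2^{i/2}w^r\big)^\kappa\le\delta^{-\kappa}.\qedhere
\]
\end{proof}

\subsection{Implementation of the training}\label{sec:implementation}

\paragraph{The trunk.}
At level $l\ge0$, split $[0,1]^{d'}$ into $n_l=2^{ld'}$ equal cubes. Let $V_l$ be the space of piecewise polynomials of degree at most $\lceil t\rceil$ in each variable. Let $\mathcal I_l$ be interpolation onto $V_l$ at a set $Y_l$, which consists of a rescaled copy of a fixed interior tensor grid in each cube. Put $\mathcal I_{-1}=0$. Taylor's theorem gives $\|g-\mathcal I_lg\|_\infty\le Cn_l^{-b}\|g\|_{C^t}$.

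Let $l_*$ be the first level with $n_l\ge n$, and let $T_{l,y}$ be the Lagrange basis of $V_l$. Then $\F[u]$ is within $C\eps$ of
\[
\mathcal I_{l_*}\F[u]=\sum_{l\le l_*}\sum_{y\in Y_l}f_{l,y}(u)\,T_{l,y},\qquad
f_{l,y}(u)=\big(\F[u]-\mathcal I_{l-1}\F[u]\big)(y).
\]
Each $f_{l,y}(u)$ is computed from at most $q=1+(\lceil t\rceil+1)^{d'}$ output values. It comes from a linear functional of norm at most $Cn_l^{-b}$ on $C^t$.

Put $\delta_l=\min(1,\eps n_l^b)$. For any grid with at least $\delta_l^{-1/\beta}$ sensors, Proposition~\ref{prop:approx} gives $p_{l,y}\in\mathcal P_{\delta_l}$ with
\begin{equation}\label{eq:coefficient}
\E\big[(f_{l,y}(u)-p_{l,y}(\xi))^2\mid u\text{ regular}\big]\lessapprox\eps^2.
\end{equation}
We use two further estimates. The first holds because the $T_{l,y}$ are bounded and each cube supports a bounded number of them. The second is a geometric sum. For all real numbers $z_{l,y}$ and each fixed $x\ge0$,
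\begin{equation}\label{eq:levels}
\Big\|\sum_{l,y}z_{l,y}T_{l,y}\Big\|_{L^2}^2\le C(l_*+1)\sum_{l,y}\frac{z_{l,y}^2}{n_l},
\qquad
\sum_{l\le l_*}n_l\delta_l^{-x}\lessapprox\eps^{-x}+n.
\end{equation}

\paragraph{Sampling.}
Each least-squares problem below uses $S=\lceil\eps^{-\eta}K\rceil$ samples, with $K$ as in \eqref{eq:gram}. To obtain them, we read the sensors of $2S$ inputs and keep the first $S$ with $\xi\in\Omega$. If there are fewer, the learner returns zero.

Three events have probability smaller than any power of $\eps$: there are too few inputs, some input has $\|e\|_\tau>1$, or some Gram matrix has $\|G-I\|>1/2$. At a total cost of $o(1)$ in probability, we may therefore treat the samples of each problem as independent draws conditioned on being regular. Expectations below are restricted to the event that all Gram matrices are good.

\paragraph{Unaligned data with freely chosen locations.}
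We fit each $f_{l,y}$ in $\mathcal P_{\delta_l}$, using its own $S_l\lessapprox\delta_l^{-1/r}$ inputs. These are read on the coarsest of our grids with $M_l\ge\delta_l^{-1/\beta}$ sensors, so $M_l\lessapprox\delta_l^{-1/\beta}$. Each input needs at most $q$ output values. The predictor is $\widehat\F=\sum_{l,y}\hat p_{l,y}T_{l,y}$.

By \eqref{eq:ls} and \eqref{eq:coefficient}, each $\hat p_{l,y}$ has expected squared error $\lessapprox\eps^2$ on regular test inputs. By \eqref{eq:levels}, the same holds for $\widehat\F$ in $L^2$. A test input is regular for all $g_*$ grids with probability at least $0.95-o(1)$. Markov's inequality now gives
\begin{equation}\label{eq:accuracy}
\|\widehat\F[u]-\F[u]\|_{L^2}\lessapprox\eps\qquad\text{with probability at least }0.9.
\end{equation}
By \eqref{eq:levels} and Proposition~\ref{prop:fast}, the costs are as follows.
\begin{align}
\text{Output values:}\quad&\textstyle\lessapprox\sum_ln_lS_l\lessapprox s+n.\label{eq:outputs}\\
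\text{Sensor values:}\quad&\textstyle\lessapprox\sum_ln_lS_lM_l\lessapprox sm+n.\notag\\
\text{Operations:}\quad&\textstyle\lessapprox\sum_ln_l\delta_l^{-1/r}(M_l+\delta_l^{-\kappa})\lessapprox s(m+s^{0.7})+n.\notag
\end{align}

\paragraph{Aligned data.}
The proof of \eqref{eq:accuracy} does not use independence between different least-squares problems. So we may take one common set of $\lessapprox s$ inputs, read them on the finest grid, and compute $\xi$ once for each. The problems at level $l$ use the first $S_l$ accepted inputs. All required locations lie in $\bigcup_lY_l$, which has $O(n)$ points.

Reading the whole output matrix gives an aligned learner with $\lessapprox s(m+n)$ reads and $\lessapprox s(m+s^{0.7}+n)$ operations. Reading only the entries counted in \eqref{eq:outputs} gives a second free learner. It has the same cost as the first and uses only $\lessapprox s$ inputs.

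\paragraph{Unaligned data with one location per input.}
We read each input on the finest grid, and its output at one independent uniform location. With $V_{-1}=\{0\}$, we solve a single least-squares problem in
\[
\mathcal S=\bigoplus_{l\le l_*}(V_l\ominus V_{l-1})\otimes\mathcal P_{\delta_l}.
\]
The spaces $\mathcal P_{\delta_l}$ decrease with $l$, so $\mathcal S$ contains $\sum_{l,y}p_{l,y}T_{l,y}$. By \eqref{eq:coefficient} and \eqref{eq:levels}, this function approximates $\F$ with mean squared error $\lessapprox\eps^2$ on regular inputs.

The space $V_l\ominus V_{l-1}$ has an orthonormal basis of functions bounded by $C\sqrt{n_l}$. Each is supported in one cube of level $\max(l-1,0)$, with a bounded number per cube. The tensor-product orthonormal basis of $\mathcal S$ therefore has
\[
K\lessapprox\sum_ln_l\delta_l^{-1/r}\lessapprox s+n.
\]
Thus $S\lessapprox s+n$ samples suffice, and \eqref{eq:ls} again gives \eqref{eq:accuracy}. The number of reads is $\lessapprox(s+n)m$.

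To apply the least-squares matrix or its transpose, we use Proposition~\ref{prop:fast} once per trunk function, on the samples in its support. Each sample occurs a bounded number of times per level. The cost is
\[
\lessapprox\sum_l\big(S+n_l\delta_l^{-1/r}\big)\delta_l^{-\kappa}\lessapprox(s+n)(m+s^{0.7}).
\]

\subsection{The cost of learning analytic operators}\label{sec:main}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider the Gaussian inputs, the class $\mathcal H$ and the accuracy criterion of Section~\ref{sec:problem}. Assume $\beta>1/2$, and let $s,m,n$ be given by \eqref{eq:scales}.
\begin{itemize}
\item[(a)] The least numbers of reads satisfy
\[
Q_{\rm al}\simeq s(m+n),\qquad Q_{\rm one}\simeq(s+n)m,\qquad Q_{\rm free}\simeq sm+n.
\]
The second is attained with independent uniform locations. The third is attained with at most $1+(\lceil t\rceil+1)^{d'}$ output values per input, or alternatively with only $s\,\eps^{-o(1)}$ inputs.
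\item[(b)] If each output read carries independent $N(0,\sigma^2)$ noise, with known $0\le\sigma\le1$, then
\[
Q_{\rm free}\simeq sm+(1+\sigma^2/\eps^2)(s+n).
\]
\item[(c)] These bounds are attained by branch--trunk models trained by least squares. Up to a factor $\eps^{o(1)}$, their number of operations is at most the corresponding expression with $m$ replaced by $m+s^{0.7}$. If $\beta\le10r/7$, the expressions in (a) and (b) therefore also give the least total number of reads and operations.
\end{itemize}
\end{theorem}

\begin{proof}
The lower bounds are in Proposition~\ref{prop:lower}. The noiseless bounds remain valid in (b), because a learner can add noise itself.

Section~\ref{sec:implementation} gives learners with error at most $C_\eta\eps^{1-C'\eta}$ and the stated costs up to a factor $C_\eta\eps^{-C'\eta}$. Run them with $\eps^{1+2C'\eta}$ in place of $\eps$, and let $\eta\to0$. This proves (a) and the noiseless part of (c).

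For (b), repeat each output read of the free learner $1+\lceil\sigma^2/\eps^2\rceil$ times and average. This adds $O(\eps^2)$ to the mean squared residual in \eqref{eq:ls}, so \eqref{eq:accuracy} still holds. The extra cost follows from \eqref{eq:outputs}.

Finally, $\beta\le10r/7$ is equivalent to $s^{0.7}\le m$.
\end{proof}

\section{Case studies}\label{sec:cases}

The exponents below are worst-case values over $\mathcal H$. An individual operator with further known structure can be cheaper to learn.

\subsection{Case study 1: Evolution operators}

Let $d=d'=1$. The Burgers and Allen--Cahn right-hand sides studied in \cite{randonet} are $u\mapsto\nu u_{xx}-uu_x$ and $u\mapsto\nu u_{xx}+u-u^3$. They are continuous polynomials from $H^\tau$ to $C^t$ for $t<\tau-5/2$, so they belong to $\mathcal H$ for a suitable $A$. For $\alpha=7$, Theorem~\ref{thm:main} gives the following exponents of the total cost.
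\begin{center}
\begin{tabular}{ccccc}
\toprule
$(\tau,t)$ & $(r,\beta,b)$ & aligned & one-point & free\\
\midrule
$(4,1)$ & $(5/2,\,3,\,1)$ & $7/5$ & $4/3$ & $1$\\
$(5,2)$ & $(3/2,\,2,\,2)$ & $7/6$ & $7/6$ & $7/6$\\
\bottomrule
\end{tabular}
\end{center}
In the first row, aligned data are the most expensive format. In the second, training costs $\eps^{-7/6+o(1)}$, while merely writing down an $s\times s$ branch matrix would cost $\eps^{-4/3}$.

\subsection{Case study 2: Smoothing operators}

For a smooth kernel $k$, the operator $u\mapsto\tanh(k*u)$ belongs to a class $\mathcal H$ for every $\tau<0$ and $t>0$. In such classes $\beta=\alpha$. As $\tau\to-\infty$ and $t\to\infty$, the sample exponent $1/r$ tends to $0$, but all three cost exponents tend to $1/\alpha$. Counting training pairs then misses almost the whole cost.

For $\tau=-d/2$ and $t=\alpha d'$, we have $s=m=n=N$. This is the balanced regime in which the dense solvers of \cite{randonet} take $O(N^3)$ and $O(N^6)$ operations. The optimal total cost is $N^{2+o(1)}$ in every format.

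\section{Conclusions}\label{sec:conclusions}

For analytic operators with known stationary Gaussian inputs, we have determined the exponent of the number of point values needed for learning in three data formats. When $\beta\le10r/7$, this is also the exponent of the total training cost in exact arithmetic. In that range no architecture or optimizer has a better worst-case exponent than a branch--trunk model with frozen features and a least-squares readout. This supports the approach of \cite{randonet}. The large penalty for unaligned data found there comes from the dense solver, and the best unaligned design is never more expensive in exponent than an aligned one.

Several questions remain open. For $\beta>10r/7$ we know the optimal number of reads, but our bound on the arithmetic is larger. We have not analyzed rounding errors, or input laws that are unknown or non-Gaussian. It is also open whether random projection features can be given enough structure to reach the same costs.

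\end{document}
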